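# Polynomial Lower Bounds for Exact Prediction with Low-Rank Matrices and Bounded-Degree Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed $k$, the entries of an $n\times n$ matrix of rank $k$ can be ordered in only $2^{O(n\log n)}$ ways, and $n$ vectors in $\mathbb R^k$ realize only $2^{O(n\log n)}$ oriented matroids. We show that, for arbitrary real inputs, these counts do not determine the cost of exact identification by adaptive sign tests of degree at most $D$. For fixed $D$, ordering the entries takes $\Omega(n^{1+1/(2D-1)})$ tests at rank two and $\Omega(n^{6/5})$ tests at rank five. For every $C$ there is a fixed dimension in which deciding general position takes $\Omega(n^C)$ tests, whatever the fixed degree. To our knowledge these are the first lower bounds above $n\log n$ for such fixed-dimensional problems in the model of bounded-degree algebraic decision trees. They need inputs of very large numerical range: nearly linearly many tests suffice for integers with polynomially many bits.

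## 1 Introduction

Srebro and Jaakkola [1] explain the generalization ability of low-rank models by counting. They bound the number of sign configurations of $X=UV^\top$ through the number of oriented matroids that the rows of $U$ can realize. For fixed rank both numbers are $2^{O(n\log n)}$, and by Warren's theorem so is the number of orderings of the entries of $X$ [2, 3, 4]. A union bound then shows that $O(n\log n)$ random signs, or comparisons, suffice to predict most of the others.

We ask whether the same count governs *exact* prediction when the learner chooses its questions. We give the learner a great deal of freedom. It may ask for the sign of any polynomial of bounded degree in the hidden factors $U$ and $V$, with any real coefficients and any number of variables. Entry signs and comparisons between entries are special cases. Computation between questions is free. Such a learner is a bounded-degree *algebraic decision tree*, a standard model for lower bounds in computational geometry.

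| | | |
|---|:-:|---|
| hidden factors $U,V$ | ⇔ | real input |
| active learner | ⇔ | algebraic decision tree |
| zero entry of $X$ | ⇔ | point–hyperplane incidence (Hopcroft's problem) |
| oriented matroid of $U$ | ⇔ | order type, general position testing |
| logarithm of the number of configurations | ⇔ | information-theoretic bound |

Figure 1: Exact prediction as a decision tree problem

At rank one, counting gives nearly the right answer. After taking logarithms, ordering the entries amounts to sorting a sumset, which takes $O(n\log^2 n)$ tests of bounded degree [5]. We show that counting gives the wrong exponent from rank two onwards. For oriented matroids of large fixed rank, the gap is an arbitrarily large power of $n$.

**Prior Work** Fredman [6] studied how good the information-theoretic bound is for sorting. For arrangements of hyperplanes it is now known that the number of linear tests needed is nearly linear in the dimension, up to logarithmic factors in the number of hyperplanes [5, 7]. This line of work grew out of active learning with comparisons [8]. For polynomial arrangements, Grigoriev [9] attains the information-theoretic bound, but with tests of very high degree. With bounded degree, the known upper bounds for nonlinear problems, such as those of [10, 11], are polynomially larger.

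Lower bounds against all tests of bounded degree have come from topological counts, following Steele and Yao [12] and Ben-Or [13]. For our fixed-rank problems, these cannot exceed $O(n\log n)$. Larger bounds are known when the permitted tests are severely restricted, for instance to orientation tests [14] or to very sparse linear tests [15].

From [14, 15] we take the idea of one input that can be made degenerate in many separate ways, and the use of widely separated scales. Our new step forces arbitrary tests to behave like restricted ones, by moving the input far along a group of symmetries. Taking leading coefficients to obtain invariants is a classical device, related to Borel's fixed point theorem [16].

## 2 Query Lower Bound for Low-Rank Matrices

The input is a list of real vectors. A *test of order $D$* returns the sign, in $\{-,0,+\}$, of a nonzero real polynomial in their coordinates. The polynomial must either have degree at most $D$, or involve at most $D$ of the vectors. We allow the second kind of test because it costs nothing in the proof.

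A *learner of order $D$* is a finitely supported distribution over finite decision trees made of such tests. It must answer correctly with probability at least $2/3$ on every real input. Its *depth* is the largest depth of its trees.

**Theorem 1.** *Let the input be the rows of $U,V\in\mathbb R^{n\times k}$, let $X=UV^\top$, and let $n,D\ge2$.*

*(a) If $k\ge2$, a learner of order $D$ that decides whether two entries of $X$ are equal has depth $\Omega_D\big(n^{1+1/(2D-1)}\big)$.*

*(b) If $k\ge 2p+1$ for an integer $p\ge2$, such a learner has depth $\Omega_p\big(n^{(4p-2)/(3p-1)}/D^4\big)$. For $k=5$ this is $\Omega(n^{6/5}/D^4)$.*

*(c) If $k\ge 2D+2$, a learner of order $D$ that decides whether $X$ has a zero entry has depth at least $4n^2/(3D^2)$.*

Parts (a) and (b) therefore apply to finding the order of the entries, ties included. Part (c) applies to finding their signs.

To prove the theorem we look for an input from which many signs can be changed, one at a time, with each test noticing only a few of the changes.

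**Definition 1.** Let $\mathcal F=(f_\tau)_{\tau\in E}$ and $Q$ be finite families of polynomials on $\mathbb R^N$. A *$K$-star* for $(\mathcal F,Q)$ consists of a point $o$ and continuous paths $\gamma_\tau:[0,1]\to\mathbb R^N$ starting at $o$, such that:

- $f_\tau(\gamma_\tau(0))\,f_\tau(\gamma_\tau(1))<0$ for every $\tau\in E$;
- every $q\in Q$ is nonzero at $o$ and has a zero on at most $K$ of the paths.

**Lemma 2.** *Let $\mathcal G$ be a finite family of nonzero polynomials containing each $f_\tau$ up to sign. Suppose a learner of depth $h$ decides whether some member of $\mathcal G$ vanishes, and let $Q$ be the set of all polynomials it tests. If $(\mathcal F,Q)$ has a $K$-star, then $hK\ge |E|/3$.*

*Proof.* A sufficiently small translate of a $K$-star is a $K$-star. We may therefore assume that no member of $\mathcal G$ vanishes at $o$. Choose a zero $o_\tau$ of $f_\tau$ on $\gamma_\tau$.

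Each tree makes at most $h$ tests on $o$. For all but $hK$ indices $\tau$, none of these tests has a zero on $\gamma_\tau$, so $o$ and $o_\tau$ reach the same leaf. But the correct answers on $o$ and $o_\tau$ differ, so for every $\tau$ they must reach different leaves with probability at least $1/3$. Summing over $\tau$ gives the bound. □

Stars can be transported through limits. A *Laurent map* $\Phi_t(w)$ is a map whose coordinates are polynomials in $w$, $t$ and $1/t$. If $q\circ\Phi$ is not identically zero, let $q^\Phi(w)$ denote the coefficient of the highest power of $t$ in $q(\Phi_t(w))$.

**Lemma 3.** *Suppose no member of $\mathcal F$ or $Q$ vanishes identically when composed with $\Phi$. If $(\mathcal F^\Phi,Q^\Phi)$ has a $K$-star, then so does $(\mathcal F,Q)$.*

*Proof.* For each of the finitely many polynomials $q$ involved, there is an integer $d$ such that $t^{-d}q\circ\Phi_t\to q^\Phi$ as $t\to+\infty$, uniformly on compact sets. For sufficiently large $t$, the image of the star under $\Phi_t$ is therefore a $K$-star. □

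It remains to construct stars. We do so for an auxiliary family in Section 3, and find that family inside low-rank matrices in Section 4.

## 3 Sign Changes That Local Tests Cannot See

Fix $r\ge2$ and constant vectors $c_1,\dots,c_m\in\mathbb R^S$ that are *$D$-wise independent*: any $D$ or fewer of them are linearly independent. Put $W=\mathbb R\times\mathbb R^S$.

The variables of our family are divided among $rm$ *owners* $(l,a)\in[r]\times[m]$. Owner $(l,a)$ holds:

- a scalar $x_{l,a}$, which defines the vector $y_{l,a}=(x_{l,a},c_a)\in W$;
- the coefficients of a multilinear form $Z_{l,a}$, which takes one argument from $W$ for each $j\in[r]\setminus\{l\}$.

For $\tau=(a_1,\dots,a_r)\in[m]^r$ define

$$F_\tau=\sum_{l=1}^r Z_{l,a_l}\big((y_{j,a_j})_{j\ne l}\big).\tag{1}$$

Call a polynomial *$D$-local* if it involves the variables of at most $D$ owners. Its degree is unrestricted.

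Two kinds of transformation preserve every $F_\tau$.

**Masks** Let $T=(T_1,\dots,T_r)$ be $r$-linear forms on $W^r$ with $\sum_l T_l=0$. The mask $\mu_T$ adds to each $Z_{l,a}$ the form obtained by placing $y_{l,a}$ in slot $l$ of $T_l$. It leaves the scalars $x_{l,a}$ unchanged. The changes to (1) sum to zero.

**Shifts** Let $\theta=(\theta_1,\dots,\theta_r)\in(\mathbb R^S)^r$, and define linear maps of $W$ by $g_l(x,c)=(x+\theta_l\cdot c,\,c)$. The shift $\sigma_\theta$ replaces $y_{l,a}$ by $g_ly_{l,a}$ and replaces $Z_{l,a}$ by $Z_{l,a}\circ(g_j^{-1})_{j\ne l}$. Each term of (1) is unchanged.

Masks and shifts are both polynomial actions of the additive group of a vector space. In both, an owner's new variables depend only on that owner's old variables and on the parameter. Shifts normalize masks, since

$$\sigma_\theta\,\mu_T\,\sigma_\theta^{-1}=\mu_{T'},\qquad T'_l=T_l\circ(g_1^{-1},\dots,g_r^{-1}).$$

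Call a polynomial *invariant* if all masks and shifts preserve it.

**Lemma 4.** *For every finite set $Q$ of nonzero $D$-local polynomials, there is a finite set $Q^*$ of nonzero $D$-local invariants with the following property: if $((F_\tau),Q^*)$ has a $K$-star, then so does $((F_\tau),Q)$.*

*Proof.* Let $\varphi_t$ be a one-parameter group $\mu_{tT}$ or $\sigma_{t\theta}$. Then $F_\tau^\varphi=F_\tau$. If $q$ is nonzero and $D$-local, so is $q^\varphi$. Comparing the leading coefficients in $t$ of

$$q(\varphi_t(\varphi_s w))=q(\varphi_{t+s}w)$$

shows that $q^\varphi$ is preserved by every $\varphi_s$. Moreover, suppose $q$ is preserved by a group $H$ that every $\varphi_t$ normalizes. Then $q\circ\varphi_t$ is preserved by $H$ for every $t$, and hence so is $q^\varphi$.

Apply this operation to all of $Q$ for each element of a basis of the masks, and then for each element of a basis of the shifts. Each one-parameter group normalizes the group generated by the earlier ones, so the final polynomials are invariant. Lemma 3 carries a star back through each step. □

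**Lemma 5.** *Let $q$ be an invariant that involves only owners $(l,a)$ with $a\in A_l$, where $|A_l|\le D$ for every $l$. If $F_\tau(w)=F_\tau(w')$ for all $\tau\in A_1\times\dots\times A_r$, then $q(w)=q(w')$.*

*Proof.* The vectors $c_a$, $a\in A_l$, are independent. After applying a shift to $w'$, we may thus assume that $w$ and $w'$ have the same vectors $y_{l,a}$ for all $l$ and all $a\in A_l$. For each $l$ these vectors are independent. Let $L_l$ be their span, and let $\pi_l$ be a linear projection of $W$ onto $L_l$. If $A_l$ is empty, both are zero.

Write $Z_{l,a}$ and $Z'_{l,a}$ for the forms in $w$ and $w'$. By independence, there is an $r$-linear form $P_l$ that gives $Z'_{l,a}-Z_{l,a}$ when $y_{l,a}$ is placed in slot $l$, for every $a\in A_l$. The hypothesis says that $P=\sum_lP_l$ vanishes on $L_1\times\dots\times L_r$. Thus $P\circ(\pi_1,\dots,\pi_r)=0$, and telescoping gives

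$$P=\sum_{l=1}^rR_l,\qquad R_l=P\circ(\pi_1,\dots,\pi_{l-1},\,I-\pi_l,\,I,\dots,I).$$

The forms $T_l=P_l-R_l$ sum to zero, so they define a mask. Since $R_l$ vanishes whenever its $l$th argument lies in $L_l$, the point $\mu_T(w)$ agrees with $w'$ on all owners involved in $q$. Hence $q(w)=q(\mu_Tw)=q(w')$. □

**Theorem 6.** *For every finite set $Q$ of nonzero $D$-local polynomials, $((F_\tau),Q)$ has a $(D/r)^r$-star.*

*Proof.* By Lemma 4 we may assume that the members of $Q$ are invariant.

For an $r$-linear form $B$ on $(\mathbb R^S)^r$, define a point $w_B$ as follows. All $x_{l,a}$ are zero, all $Z_{l,a}$ with $l\ge2$ are zero, and

$$Z_{1,a}\big((x_2,b_2),\dots,(x_r,b_r)\big)=B(c_a,b_2,\dots,b_r).$$

Then $F_\tau(w_B)=B(c_{a_1},\dots,c_{a_r})$, which is a nonzero linear function of $B$.

Take $q\in Q$, with owner sets $A_1,\dots,A_r$, and a point $w$ with $q(w)\ne0$. By independence, some $B$ satisfies $F_\tau(w_B)=F_\tau(w)$ for all $\tau\in\prod_lA_l$. Lemma 5 gives $q(w_B)\ne0$ for this $B$, so $B\mapsto q(w_B)$ is a nonzero polynomial. We can therefore fix one $B$ such that all $q\in Q$ and all $F_\tau$ are nonzero at $o=w_B$.

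For $\tau=(a_1,\dots,a_r)$, obtain $\gamma_\tau(t)$ from $o$ by two changes:

- set $x_{l,a_l}=t$ for every $l\ge2$;
- add to $Z_{1,a_1}$ the form $\big((x_2,b_2),\dots,(x_r,b_r)\big)\mapsto-2t\,F_\tau(o)\,x_2\cdots x_r$.

The forms present at $o$ ignore the first coordinates of their arguments. The added form contributes to $F_{\tau'}$ only if $\tau'$ agrees with $\tau$ in every position. Consequently

$$F_\tau(\gamma_\tau(t))=(1-2t^r)F_\tau(o),\qquad F_{\tau'}(\gamma_\tau(t))=F_{\tau'}(o)\quad(\tau'\ne\tau).$$

So $F_\tau$ changes sign along $\gamma_\tau$. By Lemma 5, $q$ is constant along $\gamma_\tau$ unless $\tau\in\prod_lA_l$. Since $\sum_l|A_l|\le D$, there are at most $(D/r)^r$ such indices. □

We now pass from local polynomials to arbitrary tests of order $D$.

**Definition 2.** Let $\mathcal G$ be a finite family of nonzero polynomials in a list of input vectors. It *encodes* (1) if the vectors can be partitioned into groups, one for each owner, and there are polynomials $f_\tau\in\pm\mathcal G$ and a Laurent map $\Phi$ from the variables of (1) to the input, such that:

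- every $f_\tau$ is homogeneous in each group;
- the coordinates of $\Phi$ in a group depend only on $t$ and on that owner's variables;
- $f_\tau^\Phi=\pm F_\tau$ for every $\tau\in[m]^r$.

**Lemma 7.** *If $\mathcal G$ encodes (1), then a learner of order $D$ that decides whether some member of $\mathcal G$ vanishes has depth at least $\frac13(rm/D)^r$.*

*Proof.* Let $Q$ be the set of tested polynomials. Number the groups, and let $\Psi_t$ multiply group $i$ by $t^{(D+1)^i}$. Homogeneity gives $f_\tau^\Psi=f_\tau$.

A monomial with degree $d_i$ in group $i$ acquires the exponent $\sum_id_i(D+1)^i$. For monomials of total degree at most $D$, this exponent determines every $d_i$. So if $\deg q\le D$, all monomials of $q^\Psi$ have the same degrees $d_i$, and $q^\Psi$ involves at most $D$ groups. The same conclusion is immediate if $q$ involves at most $D$ vectors.

Some $q\in Q^\Psi$ might vanish identically on the image of $\Phi$, so we perturb $\Phi$. Choose a point $\zeta$ at which the top-degree homogeneous part of every $q\in Q^\Psi$ is nonzero. Then $q(\Phi_t(w)+s\zeta)$ is a nonzero polynomial in $w,t,1/t,s$, because its coefficient of $s^{\deg q}$ is a nonzero constant. For a sufficiently large integer $J$, substituting $s=t^{-J}$ keeps its distinct monomials distinct. Thus

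$$\Phi'_t=\Phi_t+t^{-J}\zeta$$

annihilates no member of $Q^\Psi$. For large $J$ we also have $f_\tau^{\Phi'}=f_\tau^\Phi=\pm F_\tau$.

Every member of $(Q^\Psi)^{\Phi'}$ is nonzero and $D$-local. Theorem 6 and two applications of Lemma 3 give a $(D/r)^r$-star for $((f_\tau),Q)$. Lemma 2 completes the proof. □

Encodings in fixed dimension require each $F_\tau$ to read only a constant number of variables. For this we make the $c_a$ sparse.

**Lemma 8.** *There are $m$ vectors that are $D$-wise independent and have either of the following forms.*

*(a) For fixed $D\ge2$, each is a difference $e_g-e_{g'}$ of standard basis vectors in $\mathbb R^s$, where $s=O_D(m^{1-1/D})$.*

*(b) For integers $\alpha\ge2$ and $p\ge1$, each lies in $(\mathbb R^p)^s$ and is supported on at most $\alpha$ of the $s$ blocks, where*

$$s=\Big\lceil\big(2m^pD^{\alpha p}\big)^{1/(\alpha p-1)}\Big\rceil.$$

*Proof.* (a) There is a graph with $s$ vertices, $\Omega_D(s^{D/(D-1)})$ edges and no cycle of length at most $D$. This is Erdős's deletion argument [17]: take edges independently with probability $\frac14s^{-1+1/(D-1)}$, and delete one edge from each short cycle. Any $D$ edges of this graph form a forest, so their signed incidence vectors are independent.

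(b) Give each index $a\in[m]$ a list of $\alpha$ independent uniformly random blocks. Put $\beta=m(D/s)^\alpha$, so that $\beta^ps\le1/2$ and $\beta<1$. The probability that, for some $i\ge1$ with $pi+1\le D$, some $pi+1$ lists lie within $i$ blocks is at most

$$\sum_{i\ge1}s^i\,m^{pi+1}(D/s)^{\alpha(pi+1)}=\beta\sum_{i\ge1}(\beta^ps)^i<1.$$

Fix lists for which this does not happen. Any $j\le D$ indices then have at least $j$ coordinates available among their blocks. By Hall's theorem, any $D$ or fewer indices can be matched to distinct available coordinates. The corresponding minor is a nonzero polynomial in the available entries. A generic choice of these entries makes all such minors nonzero. □

## 4 Low-Rank Matrices and Oriented Matroids as Encodings

For $r=2$, write the variables of owner $(1,a)$ as $x_a,\xi_a\in\mathbb R$ and $z_a\in\mathbb R^S$, where $Z_{1,a}(x,c)=\xi_ax+z_a\cdot c$. Use primes for owner $(2,b)$. Then (1) reads

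$$F_{ab}=\xi_ax'_b+x_a\xi'_b+z_a\cdot c_b+c_a\cdot z'_b.\tag{2}$$

Below, $\varepsilon=1/t$, and each vector belongs to the owner whose variables define it. Surplus coordinates are mapped to zero. Surplus vectors are mapped to zero and placed in any group. We always take $m$ as large as $n$ permits. If even $m=1$ does not fit, the claimed bound is a constant and holds trivially.

*Proof of Theorem 1.* (a) Take the vectors of Lemma 8(a). For $a,b\in[m]$ and $g,h\in[s]$, create the following rows of $U$ and $V$:

$$\begin{aligned}
u^+_{a,h}&=(1+\varepsilon z_{a,h},\ \varepsilon\xi_a),& v^+_{b,g}&=(1+\varepsilon z'_{b,g},\ x'_b),\\
u^-_{a,h}&=(1+\varepsilon z_{a,h},\ -\varepsilon x_a),& v^-_{b,g}&=(1+\varepsilon z'_{b,g},\ \xi'_b).
\end{aligned}$$

If $c_a=e_g-e_{g'}$ and $c_b=e_h-e_{h'}$, let

$$f_{ab}=u^+_{a,h}\cdot v^+_{b,g}-u^-_{a,h'}\cdot v^-_{b,g'}.$$

As a polynomial in $U$ and $V$, this is a difference of two entries of $X$. It has degree one in each of the two groups that it involves. Under the substitution it equals $\varepsilon F_{ab}+O(\varepsilon^2)$, so we have an encoding. Each factor has $2ms=O_D(m^{2-1/D})$ rows, and Lemma 7 gives depth $\Omega_D(m^2)=\Omega_D(n^{2D/(2D-1)})$.

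(b) Use Lemma 8(b) with $\alpha=2$. Let $c_a$ have contents $c_a^1,c_a^2\in\mathbb R^p$ in blocks $g_1(a),g_2(a)$, with $c_a^2=0$ if only one block is used. Now $z_{a,h}$ and $z'_{b,g}$ denote blocks in $\mathbb R^p$. Create the rows

$$\begin{aligned}
u^+_{a,h}&=(z_{a,h},\,c_a^1,\,\xi_a),& v^+_{b,g}&=(c_b^1,\,z'_{b,g},\,x'_b),\\
u^-_{a,h}&=-(z_{a,h},\,c_a^2,\,x_a),& v^-_{b,g}&=(c_b^2,\,z'_{b,g},\,\xi'_b)
\end{aligned}$$

in $\mathbb R^{2p+1}$. These give an encoding, because

$$u^+_{a,g_1(b)}\cdot v^+_{b,g_1(a)}-u^-_{a,g_2(b)}\cdot v^-_{b,g_2(a)}=F_{ab}.$$

Each factor has $2ms=O\big(m^{(3p-1)/(2p-1)}D^{2p/(2p-1)}\big)$ rows. We may therefore take

$$m^2=\Omega_p\big(n^{(4p-2)/(3p-1)}D^{-4p/(3p-1)}\big).$$

Lemma 7 gives depth $\Omega(m^2/D^2)$, and $4p/(3p-1)\le2$.

(c) Take $m=n$ and the Vandermonde vectors $c_a=(1,a,\dots,a^{D-1})$. The rows $u_a=(\xi_a,x_a,z_a,c_a)$ and $v_b=(x'_b,\xi'_b,c_b,z'_b)$ lie in $\mathbb R^{2D+2}$ and satisfy $u_a\cdot v_b=F_{ab}$. Apply Lemma 7. □

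We turn to the oriented matroid of a single factor. Vectors in $\mathbb R^k$ are in *general position* if every $k$ of them are independent. Their oriented matroid determines whether this holds, so the following bounds also apply to finding the matroid.

**Theorem 9.** *Let $D\ge2$, and consider a learner of order $D$ that decides whether $n\ge k$ real vectors in $\mathbb R^k$ are in general position.*

*(a) If $k\ge4$, its depth is $\Omega_{k,D}\big(n^{1+1/(2D-1)}\big)$.*

*(b) If $k\ge r^2(r+1)^{r-1}+1$ for an integer $r\ge3$, its depth is $\Omega_k\big(n^{r/2}/D^{r^2}\big)$.*

*Proof.* Let $\mathcal G$ consist of the determinants of $k$ input vectors. These are homogeneous in the groups of any partition. It suffices to give an encoding for the smallest permitted $k$. For larger $k$, pad with zero coordinates and append the missing standard basis vectors to every determinant.

(a) Use (2) and Lemma 8(a). If $c_a=e_g-e_{g'}$ and $c_b=e_h-e_{h'}$, consider

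$$\det\begin{pmatrix}
1&0&-\varepsilon x_a&\varepsilon\xi_a+\varepsilon^2z_{a,h}\\
0&1&0&-\varepsilon\xi_a-\varepsilon^2z_{a,h'}\\
-\varepsilon x'_b&0&1&\varepsilon\xi'_b+\varepsilon^2z'_{b,g}\\
-1&-1&-1&-\varepsilon\xi'_b-\varepsilon^2z'_{b,g'}
\end{pmatrix}.$$

Each row depends on one owner and one index in $[s]$, so $4ms$ vectors supply all these rows.

Add to the last row the first three rows, multiplied by $1+\varepsilon x'_b$, $1$ and $1+\varepsilon x_a$ respectively. The last row becomes

$$\big(-\varepsilon^2x_ax'_b,\ \ 0,\ \ -\varepsilon^2x_ax'_b,\ \ \varepsilon^2F_{ab}+O(\varepsilon^3)\big).$$

The cofactors of its first three entries are $O(\varepsilon)$, and the cofactor of its last entry is $1+O(\varepsilon^2)$. The determinant is thus $\varepsilon^2F_{ab}+O(\varepsilon^3)$. The count is the same as in Theorem 1(a).

(b) Use (1) and Lemma 8(b) with $\alpha=r$ and $p=1$. Each owner has $1+(s+1)^{r-1}=O_r(mD^r)$ variables. Its *quantities* are these variables, the nonzero coordinates of its vector $c_a$, and the number zero.

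Each $y_{l,a}$ is supported on at most $r+1$ coordinates. Put $M=r(r+1)^{r-1}$. Expanding (1) and padding with zero terms, we can write

$$F_\tau=\sum_{i=1}^M\prod_{j=1}^r\lambda_{ij},$$

where each $\lambda_{ij}$ is a quantity of some owner.

Give $\mathbb R^{Mr+1}$ the basis consisting of $e_0$ and the $e_{ij}$ for $(i,j)\in[M]\times[r]$, and write $e_{i0}=e_0$. For every position $(i,j)$, every owner and each of its quantities $\lambda$, create the input vector $e_{ij}-\lambda e_{i,j-1}$ in that owner's group. Create one more vector, $\sum_ie_{ir}$, in any group. This makes $O_r(m^2D^r)$ vectors.

Let $f_\tau$ be the determinant of the $Mr$ vectors $e_{ij}-\lambda_{ij}e_{i,j-1}$ and the vector $\sum_ie_{ir}$. The first $Mr$ vectors form a unitriangular matrix on the coordinates other than $e_0$. Modulo their span, the last vector equals $F_\tau e_0$. The determinant is therefore $\pm F_\tau$.

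We may take $m=\Omega_k(\sqrt{n/D^r})$. Lemma 7 gives depth $\Omega_k(n^{r/2}D^{-r^2/2-r})$, and $r^2/2+r\le r^2$. □

**Affine degeneracy** The same bounds hold for deciding whether $k+1$ of $n+1$ points in $\mathbb R^k$ lie on a common affine hyperplane. Fix one point at the origin. The remaining affine determinants are nonzero polynomials that include all the linear determinants, so Lemma 7 applies. In particular, for every fixed degree, finding five points on a hyperplane in $\mathbb R^4$ takes a polynomially superlinear number of tests.

## 5 Inputs of Bounded Range

The limits used above produce inputs of very different magnitudes. This is unavoidable, as the following version of the halving algorithm [18] shows.

**Theorem 10.** *Let $g_1,\dots,g_M$ be polynomials of degree at most $\Delta$ in $N$ variables, with $M\ge2$ and $\Delta,L\ge1$. There is a deterministic tree with tests of degree at most $2\Delta$ and depth $O(N\log(M\Delta L)\log M)$ that finds all their signs, on every input where each $|g_i|$ is zero or lies in $[2^{-L},2^L]$.*

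*Proof.* Put $\rho=1+1/(2M)$. Define $\langle0\rangle=0$, and $\langle y\rangle=\operatorname{sign}(y)\rho^{\lfloor\log_\rho|y|\rfloor}$ for $y\ne0$. This rounding is nondecreasing and fixes its own values. Call $(\langle g_i\rangle)_{i\le M}$ the *profile* of the input.

On permitted inputs, the profile is determined by the signs of $O(M^2L)$ polynomials of degree at most $\Delta$. Any $M'\ge2$ such polynomials have $(M'\Delta)^{O(N)}$ sign patterns, zeros included [3, 19]. So there are $(M\Delta L)^{O(N)}$ profiles.

Maintain a list of candidate profiles. In each round, let $b_i$ be a median element among their $i$th coordinates, and define

$$d_i=\begin{cases}(g_i/b_i-1)^2&\text{if }b_i\ne0,\\ 4^Lg_i^2&\text{if }b_i=0.\end{cases}$$

Test whether $\sum_id_i<1$. If so, every $g_i$ has the sign of $b_i$, and we stop.

Otherwise, repeatedly split the index set in half and keep the half with the larger sum of the $d_i$. After $\lceil\log_2M\rceil$ tests we have an index with $d_i>1/(2M)$. For this index $\langle g_i\rangle\ne b_i$, since equality would give $d_i\le1/(4M^2)$. Testing $g_i-b_i$ now shows on which side of $b_i$ the true profile lies. This removes at least half of the list and never removes the true profile. There are therefore $O(N\log(M\Delta L))$ rounds. □

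For fixed $k$ and integer inputs of $L$ bits, all our problems can thus be solved with $O(n\log n\log(nL))$ tests. Degree four suffices for the problems of Theorem 1, and degree $2k$ for general position.

## 6 Discussion

Counting configurations controls approximate prediction with low-rank matrices. Up to logarithmic factors, it also controls exact prediction for integer factors with polynomially many bits. For arbitrary real factors and bounded-degree tests, it fails to control the order of the entries from rank two, and the oriented matroid from rank four. Theorems 1(b) and 9(b) show that a polynomial gap persists even when the degree is a small power of $n$.

Several cases remain open. Our bound for the signs of individual entries needs $k\ge2D+2$, so it does not settle Hopcroft's problem in a fixed dimension with tests of larger degree. The fixed-rank encodings use at least four vectors in each predicate, and so do not reach collinearity in the plane. The exponent in Theorem 9(b) grows like $\log k/\log\log k$, whereas testing all determinants takes about $n^k$ steps. Finally, our bounds do not cover algebraic computation trees, which can form nonlocal polynomials of high degree in few operations.
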